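\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\given}{\,|\,}

\title{A Short Proof of a Corrected Convergence Theorem\\
for Bayesian Compressed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guhaniyogi and Dunson (2013) state that the posterior in a generalized linear
model with compressed predictors concentrates around the true density at a near
parametric rate. That theorem is false as stated, even for the random
projections they recommend, because no hypothesis forces the compressed model
to approximate the truth. We give counterexamples and prove a corrected
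theorem, in which an explicit approximation error is added to the radius. When
this error is small, the original conclusion follows with its original
constants, for all the original models and both priors. The order of the added
term cannot be improved. The proof rounds each linear predictor toward its true
value, counts the possible outcomes, and applies H\"older's inequality once. It
needs no sieve, no tests and no general posterior convergence theorem.
\end{abstract}

\section{Introduction}

When a regression has far more predictors than observations, an inexpensive
remedy is to multiply each predictor vector $x_i\in\R^p$ by an $m\times p$
matrix $\Phi$, with $m\ll p$, and to fit a model such as
\begin{equation}\label{eq:linear}
y_i\sim N\big((\Phi x_i)'\beta,\,1\big),\qquad \beta\in\R^m .
\end{equation}
Bayesian compressed regression draws $\Phi$ at random and places a prior on
$\beta$. It is due to Guhaniyogi and Dunson (2013), henceforth GD. Their main
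result, Theorem 3.1, asserts that under a normal prior the posterior
concentrates on a small Hellinger ball around the true, uncompressed regression.
Their Theorem 3.2 asserts the same for a double exponential prior. All
references here are to the 2013 preprint, which we have not compared with the
2015 journal version.

These assertions cannot be proved at their stated strength, since they are
false. In our counterexamples every hypothesis holds, and the posterior
probability of the ball tends to zero. The rate is still quoted (Sarkar et al.,
2025), and we know of no earlier correction. What we prove instead is the same
bound with the radius $4\eps_n$ replaced by $(8\eps_n^2+\alpha_n^2)^{1/2}$,
where $\alpha_n$ measures the error caused by compression. A term of this kind
is familiar from compressed least squares (Maillard and Munos, 2009; Slawski,
2017).

The argument of GD rests on a general theorem of Jiang (2007), which belongs to
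the testing approach of Ghosal et al.\ (2000). To apply it they truncate the
parameter space to a sieve, bound the entropy of the sieve, and bound the prior
tails. They then estimate prior mass through noncentral $\chi^2$ and Skellam
distributions and Bessel functions, with a further calculation on order
statistics for the second prior. Mukhopadhyay and Dunson (2017) and Casarin et
al.\ (2025) also follow Jiang for related models; we do not examine their
statements. Short proofs are known when the likelihood is raised to a power less
than one (Walker and Hjort, 2001; Bhattacharya et al., 2019), but that changes
the posterior.

We treat the ordinary posterior. Jiang's theorem, the sieve, the entropy
calculation and the tail bound are replaced by one finite sample inequality,
which holds for every prior and is proved from scratch in about a page. One
symmetry argument then gives the prior mass for both priors.

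Several ingredients are borrowed. The closest method is that of Walker (2004),
Walker et al.\ (2007) and Xing (2008), who avoid tests by summing fractional
powers of the posterior masses of small Hellinger balls. A covering by such
balls must then be controlled separately. Baraud and Chen (2020) show, for a
non-Bayesian estimator, that a linear predictor with a monotone link can be
handled through its combinatorial dimension, without bounding the coefficients.
Our comparison of densities is the monotone likelihood ratio property (Karlin
and Rubin, 1956). The use of Jensen's inequality for the marginal likelihood is
standard (Ghosal et al., 2000; Shen and Wasserman, 2001), as is shifting a small
ball to an approximating point (van der Vaart and van Zanten, 2008). The
simplification comes from rounding toward the truth, which supplies both a
finite partition of all of $\R^m$ and one likelihood ratio that controls each
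piece.

Section 2 records the claim of GD and explains the approach. Section 3 states
the corrected results, Section 4 gives the counterexamples, and Section 5 is a
discussion. The proofs are in the Appendix.

\section{Proposed Approach}

\subsection{The compressed model and the claimed rate}

Let
\[
q_u(y)=\exp\{ya(u)+b(u)+c(y)\},\qquad u\in\R,
\]
be nondegenerate probability densities with respect to a measure $\nu_y$, where
$a$ and $b$ are continuously differentiable and $a'$ never vanishes. In
particular $a$ is monotone. The predictors satisfy $|x_{ij}|\le1$, the true
coefficients satisfy $\|\beta_0\|_1\le K$, and $\|\Phi x\|\le\|x\|$ for all $x$.
We condition on $\Phi$ and on the predictors, and write
\[
z_i=\Phi x_i,\qquad t_i=x_i'\beta_0,\qquad\text{so that}\qquad
\|z_i\|\le\sqrt p,\quad |t_i|\le K .
\]
The responses are independent. They have densities $q_{t_i}$ under the true
model $f_0$ and $q_{z_i'\beta}$ under the fitted model $f$. Expectation under
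$f_0$ is denoted by $E_0$. As in Section 3.1 of GD, the Hellinger distance is
averaged over the observed predictors:
\[
d(f,f_0)^2=\frac1n\sum_{i=1}^n h(z_i'\beta,t_i),\qquad
h(u,t)=\int(\sqrt{q_u}-\sqrt{q_t})^2\,d\nu_y\le2 .
\]
The family $q_u$ and the constant $K$ are fixed. The dimensions $m$ and $p$, the
predictors, $\beta_0$, $\Phi$ and the prior may depend on $n$.

GD consider two priors $\pi$. The first is $N(0,\Sigma)$, where $\Sigma$ has
largest eigenvalue $\tilde B_n$ and smallest eigenvalue $\underline B_n>0$. The
second, written $DE(1)$, has independent coordinates with density
$e^{-|\beta_j|}/2$. Let $0<\eps_n<1$ and $n\eps_n^2\to\infty$, and put
\[
D(R)=1+R\sup_{|u|\le R}|a'(u)|\sup_{|u|\le R}\left|\frac{b'(u)}{a'(u)}\right|,
\qquad
R_n=\begin{cases}(8mp\tilde B_n n\eps_n^2)^{1/2}&\text{normal prior},\\
4\sqrt{mp}\,n\eps_n^2&DE(1)\text{ prior}.\end{cases}
\]
Their hypotheses, with positive constants $B,B_1,B_2$, are as follows.
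\begin{enumerate}
\item[(i)] Each of $m\log(1/\eps_n^2)$, $\log m$ and $m\log D(R_n)$ is
$o(n\eps_n^2)$.
\item[(ii)] For the normal prior, $\tilde B_n\le Bm^{B_2}$ and
$\underline B_n\ge B_1/\log m$.
\item[(iii)] For all $i$, $\log\|z_i\|=o(n\eps_n^2)$ and
$\|z_i\|^2>8(K^2+1)\ell_n/(n\eps_n^2)$. Here $\ell_n=(\log m)/B_1$ for the
normal prior and $\ell_n=1$ for $DE(1)$.
\end{enumerate}
Their Theorems 3.1 and 3.2 claim that (i)--(iii) imply
\begin{equation}\label{eq:claim}
E_0\,\pi\big[d(f,f_0)>4\eps_n\given y\big]\le4e^{-n\eps_n^2/2}
\quad\text{for all large }n .
\end{equation}

The gap is in the verification of ``condition 3'' in their appendix. They bound
from below the prior probability of the slab
$\{\beta:|z_i'\beta-t_i|<\Delta\}$ for each $i$ separately. Closeness of $f$ to
$f_0$ requires a single $\beta$ to fit the observations simultaneously, and the
slabs may be disjoint.

\subsection{Rounding toward the truth}

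Replace each $u_i=z_i'\beta$ by a grid point $v_i$ lying between $t_i$ and
$u_i$, where the grid is equally spaced in the value of $h(\cdot,t_i)$. The grid
is finite because $h\le2$, so no truncation of $\beta$ is needed. The rounded
vector $v$ changes only when $\beta$ crosses one of finitely many hyperplanes,
so its values are easy to count. Finally, since $v_i$ lies between $t_i$ and
$u_i$, the likelihood ratio that separates $v$ from the truth also separates
every $\beta$ that rounds to $v$. H\"older's inequality turns this into a bound
on posterior mass.

\section{Convergence Rates of the Fitted Densities}

\subsection{Notation and Framework}

Define
\[
\chi(u,t)=\log\int\frac{q_t^2}{q_u}\,d\nu_y .
\]
Fix $C>0$ and $\kappa\in(0,\infty]$, depending only on the family and on $K$,
such that
\begin{equation}\label{eq:local}
\chi(u,t)\le C(u-t)^2\qquad\text{whenever }|t|\le K,\ |u-t|\le2\kappa .
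\end{equation}
Proposition \ref{prop:local} shows that such constants always exist, and that
one may take $\kappa=\infty$ for linear, logistic and probit regression.

Both priors have densities proportional to $e^{-J(\beta)}$, with
$J(\beta)=\beta'\Sigma^{-1}\beta/2$ or $J(\beta)=\|\beta\|_1$. The approximation
error $\alpha_n$ is defined by
\begin{equation}\label{eq:alpha}
n\alpha_n^2=\inf\Big\{2C\sum_{i=1}^n(z_i'\beta-t_i)^2+J(\beta)\ :\
\max_i|z_i'\beta-t_i|\le\kappa\Big\},
\end{equation}
with $\inf\emptyset=\infty$. When $\kappa=\infty$, this is the optimal value of
a ridge or lasso regression of the true linear predictor on the compressed
predictors.

\subsection{Main Results}

The first result uses none of the conditions (i)--(iii).

\begin{theorem}\label{thm:any}
Let $\pi$ be any prior on $\R^m$, let $U$ be a set with $\pi(U)>0$, and put
\[
\Gamma=\log\frac1{\pi(U)}+\sup_{\beta\in U}\sum_{i=1}^n\chi(z_i'\beta,t_i).
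\]
Then, for every $n$ and every $\eps\in(0,1)$,
\[
E_0\,\pi\big[d(f,f_0)^2>7\eps^2+\Gamma/n\given y\big]
\le(4/\eps^4)^m e^{-n\eps^2}.
\]
\end{theorem}

Taking for $U$ a small box around a near minimizer in (\ref{eq:alpha}) gives the
corrected form of both theorems of GD.

\begin{theorem}\label{thm:main}
Let the prior be $N(0,\Sigma)$ or $DE(1)$, and assume (i). Then
\[
E_0\,\pi\big[d(f,f_0)^2>8\eps_n^2+\alpha_n^2\given y\big]\le e^{-n\eps_n^2/2}
\quad\text{for all large }n .
\]
In particular, (\ref{eq:claim}) holds if $\alpha_n^2\le8\eps_n^2$ for all large
$n$.
\end{theorem}

Thus the single condition $\alpha_n^2\le8\eps_n^2$ takes the place of (ii) and
(iii). Those two conditions are useful only for bounding $J$ in special cases,
as in the next result.

\begin{corollary}\label{cor:cases}
Under (i)--(iii), the conclusion (\ref{eq:claim}) is true if one of the
following holds for all large $n$.
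\begin{enumerate}
\item[(a)] The predictors $x_1,\dots,x_n$ are all equal.
\item[(b)] The rows of $\Phi$ are orthonormal, and the residuals
$r_i=x_i'(I-\Phi'\Phi)\beta_0$ satisfy $\max_i|r_i|\le\kappa$ and
$C\sum_ir_i^2\le3n\eps_n^2$. This includes every $\beta_0$ in the row space of
$\Phi$.
\item[(c)] $\pi[d_1\le\eps_n^2/4]\ge e^{-n\eps_n^2/4}$, where
$d_1=n^{-1}\sum_i\{e^{\chi(z_i'\beta,t_i)}-1\}$.
\end{enumerate}
\end{corollary}

Case (a) is the one in which a bound for a single slab suffices. Case (c) is
``condition 3'' of GD. Our proof therefore covers every instance in which their
proof could be completed by verifying that condition.

\begin{corollary}\label{cor:rate}
Consider linear, logistic or probit regression with either prior, and assume
(ii). Suppose that $\log p=O(n^\zeta)$ and $m=o((\log n)^k)$, where $0<\zeta<1$
and $k>0$. Then Theorem \ref{thm:main} applies with
\[
\eps_n=n^{-(1-\zeta)/2}(\log n)^{(k+1)/2},
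\]
so the posterior converges at rate $\eps_n+\alpha_n$.
\end{corollary}

\section{Counterexamples}

In this section the model is (\ref{eq:linear}), for which $C=1$,
$\kappa=\infty$ and $D(R)=1+R^2$. With a normal prior, the distance of the
posterior from the truth can be located almost exactly.

\begin{proposition}\label{prop:ridge}
Let the prior be $N(0,\Sigma)$. Let $\bar\beta$ minimize
$\sum_i(z_i'\beta-t_i)^2+\beta'\Sigma^{-1}\beta$, let $\bar f$ be the
corresponding fitted model, and put $\delta_n=d(\bar f,f_0)$. Then
\[
E_0\,\pi\big[\,|d(f,f_0)-\delta_n|>\eps_n\given y\big]
\le3^{m/2}e^{-2n\eps_n^2/3}.
\]
\end{proposition}

When $m=o(n\eps_n^2)$, it follows that (\ref{eq:claim}) is true if
$\delta_n\le3\eps_n$ eventually, and false if $\delta_n>5\eps_n$ infinitely
often. Conditions (i)--(iii) do not even force $\delta_n$ to tend to zero.

\begin{theorem}\label{thm:false}
Let $p=n^2$, $2\le m\le(\log n)^2$, $\Sigma=I$ and $\eps_n=n^{-1/4}$. With $e_j$
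the $j$th coordinate vector, let
\[
x_i=\tfrac12\big((-1)^i,1,\dots,1\big)',\qquad
\beta_0=\tau e_1,\qquad 0<\tau\le1 .
\]
\begin{enumerate}
\item[(a)] Let $\Phi$ have rows $e_2',\dots,e_{m+1}'$. Then (i)--(iii) hold for
both priors, but every $\beta\in\R^m$ satisfies
\[
d(f,f_0)^2\ge\tau^2/50\ge\alpha_n^2/25 .
\]
For $\tau=1$, the left side of (\ref{eq:claim}) equals $1$ for all large $n$.
\item[(b)] Let $\tau=1$ and take the normal prior. Fix $\psi\in(0.1,1)$ and
generate $\Phi$ as in GD: draw independent entries $-\psi^{-1/2},0,\psi^{-1/2}$
with probabilities $\psi^2,\,2\psi(1-\psi),\,(1-\psi)^2$, and apply
Gram--Schmidt to the rows. There are sets $G_n$ with $P(\Phi\in G_n)\to1$ such
that, along every sequence $\Phi\in G_n$, conditions (i)--(iii) hold and the
left side of (\ref{eq:claim}) tends to $1$.
\end{enumerate}
\end{theorem}

Part (a) with $\tau=1$ excludes convergence at any rate, so it also refutes
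Corollaries 3.3 and 3.4 of GD. Halving $\Phi$ does not affect this example, so
it also meets their normalization $\|\Phi x\|<\|x\|$, $x\ne0$, read strictly.
Part (b) shows that the failure does not come from a specially chosen $\Phi$.

In part (a), $\tau$ may depend on $n$, and $\tau^2/6\le\alpha_n^2\le\tau^2/2$.
Within this family, (\ref{eq:claim}) is true when $\alpha_n^2\le8\eps_n^2$ and
false when $\alpha_n^2>400\eps_n^2$. The bound on $\alpha_n$ in Theorem
\ref{thm:main} can therefore be relaxed by at most a constant factor.

\section{Discussion}

The error of Bayesian compressed regression has two parts. The estimation error
$\eps_n$ behaves as GD predicted, and it can be controlled using only the
monotonicity of $a$ and the linearity of $z_i'\beta$. The approximation error
$\alpha_n$ depends on how $\Phi$, the design and the prior relate to $\beta_0$.
Sparsity of $\beta_0$ does not make it small, since the counterexamples have
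only one nonzero coefficient.

We do not claim that small $\alpha_n$ is necessary in each individual problem.
For the normal linear model with a normal prior, Proposition \ref{prop:ridge}
gives a criterion that is necessary and sufficient up to constants. Like the
theory of GD, all our results concern one projection and a known scale, and they
do not address averaging over projections.

\section*{References}

\begin{description}
\item Baraud, Y., and Chen, J. ``Robust estimation of a regression function in
exponential families.'' arXiv:2011.01657, 2020.
\item Bhattacharya, A., Pati, D., and Yang, Y. ``Bayesian fractional
posteriors.'' \emph{Annals of Statistics}, 47(1):39--66, 2019.
\item Buck, R.C. ``Partition of space.'' \emph{American Mathematical Monthly},
50(9):541--544, 1943.
\item Casarin, R., Craiu, R., and Wang, Q. ``Compressed Bayesian tensor
regression.'' arXiv:2510.01861, 2025.
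\item Ghosal, S., Ghosh, J.K., and van der Vaart, A.W. ``Convergence rates of
posterior distributions.'' \emph{Annals of Statistics}, 28(2):500--531, 2000.
\item Guhaniyogi, R., and Dunson, D.B. ``Bayesian compressed regression.''
arXiv:1303.0642, 2013. Journal version: \emph{Journal of the American
Statistical Association}, 110:1500--1514, 2015.
\item Jiang, W. ``Bayesian variable selection for high dimensional generalized
linear models: convergence rates of the fitted densities.'' \emph{Annals of
Statistics}, 35(4):1487--1511, 2007.
\item Karlin, S., and Rubin, H. ``The theory of decision procedures for
distributions with monotone likelihood ratio.'' \emph{Annals of Mathematical
Statistics}, 27(2):272--299, 1956.
\item Maillard, O.-A., and Munos, R. ``Compressed least-squares regression.''
\emph{Advances in Neural Information Processing Systems}, 22, 2009.
\item Mukhopadhyay, M., and Dunson, D.B. ``Targeted random projection for
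prediction from high-dimensional features.'' arXiv:1712.02445, 2017.
\item Sarkar, S., Khare, K., and Srivastava, S. ``Bayesian compressed
mixed-effects models.'' arXiv:2507.16961, 2025.
\item Shen, X., and Wasserman, L. ``Rates of convergence of posterior
distributions.'' \emph{Annals of Statistics}, 29(3):687--714, 2001.
\item Slawski, M. ``Compressed least squares regression revisited.''
\emph{International Conference on Artificial Intelligence and Statistics}, 2017.
\item van der Vaart, A.W., and van Zanten, J.H. ``Rates of contraction of
posterior distributions based on Gaussian process priors.'' \emph{Annals of
Statistics}, 36(3):1435--1463, 2008.
\item Walker, S.G. ``New approaches to Bayesian consistency.'' \emph{Annals of
Statistics}, 32(5):2028--2043, 2004.
\item Walker, S.G., and Hjort, N.L. ``On Bayesian consistency.'' \emph{Journal
of the Royal Statistical Society, Series B}, 63(4):811--821, 2001.
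\item Walker, S.G., Lijoi, A., and Pr\"unster, I. ``On rates of convergence for
posterior distributions in infinite-dimensional models.'' \emph{Annals of
Statistics}, 35(2):738--746, 2007.
\item Xing, Y. ``Convergence rates of posterior distributions for observations
without the iid structure.'' arXiv:0811.4677, 2008.
\end{description}

\section{Appendix}

Integrals of the densities $q_u$ are taken against $\nu_y$. Put
\[
L(\beta)=\prod_{i=1}^n\frac{q_{z_i'\beta}(y_i)}{q_{t_i}(y_i)},\qquad
Z=\int L\,d\pi,\qquad\text{so that}\qquad
\pi(A\given y)=\frac1Z\int_AL\,d\pi .
\]
We use the classical fact that $M$ hyperplanes cut $\R^m$ into at most
$\sum_{j=0}^m\binom Mj$ open regions (Buck, 1943). It follows by induction,
since a new hyperplane adds one region for each region into which the earlier
ones cut it. We also need two facts about a single observation.

\begin{proposition}\label{prop:mlr}
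If $v$ lies between $t$ and $u$, endpoints included, then
$\int q_u\sqrt{q_t/q_v}\le\int\sqrt{q_tq_v}$.
\end{proposition}

\begin{proof}
Since $a$ is monotone, one of $g=\sqrt{q_t/q_v}$ and $w=q_u/q_v$ is
nonincreasing in $y$ and the other is nondecreasing. Hence
$g(y)w(y)+g(\tilde y)w(\tilde y)\le g(y)w(\tilde y)+g(\tilde y)w(y)$.
Integrating over independent $y,\tilde y$ with density $q_v$ gives
$\int gwq_v\le\int gq_v\int wq_v$, and $\int wq_v=1$.
\end{proof}

\begin{proposition}\label{prop:local}
Constants $C$ and $\kappa$ satisfying (\ref{eq:local}) exist. For linear,
logistic and probit regression one may take $\kappa=\infty$.
\end{proposition}

\begin{proof}
The cumulant function $\Lambda(s)=\log\int e^{sy+c(y)}d\nu_y$ is finite on the
open interval $a(\R)$. It is therefore smooth and strictly convex there, and
$b=-\Lambda\circ a$. With $s=a(t)$ and $\Delta=a(u)-a(t)$,
\[
\chi(u,t)=\Lambda(s+\Delta)-2\Lambda(s)+\Lambda(s-\Delta).
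\]
Let $|t|\le K$ and $|u-t|\le2\kappa$. For small $\kappa$, the points
$s\pm\Delta$ stay in a compact subinterval of $a(\R)$, on which $\Lambda''$ is
bounded. Since $a$ is locally Lipschitz, (\ref{eq:local}) follows.

For linear regression, $\chi(u,t)=(u-t)^2$. For binary responses,
$\Lambda(s)=\log(1+e^s)$, so $\chi\le\min(\Delta^2/4,|\Delta|)$. The first bound
settles the logistic case, and the probit case when $|u-t|\le1$. For probit with
$|u-t|>1$, use $|\Delta|=O(1+u^2)=O((u-t)^2)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:any}]
We may assume $\Gamma<\infty$.

\emph{Rounding.} The function $h(\cdot,t_i)$ is continuous by Scheff\'e's lemma,
vanishes at $t_i$, and is at most $2$. Moving away from $t_i$ in each direction,
mark the points at which it first reaches the values $\eps^2,2\eps^2,\dots$.
This gives at most $4/\eps^2$ marks for each $i$. Given $\beta$, let $v_i$ be
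the last mark met on the closed segment from $t_i$ to $z_i'\beta$, or $v_i=t_i$
if there is none. The next level has not been reached on this segment, so
\begin{equation}\label{eq:round}
h(v_i,t_i)\ge h(z_i'\beta,t_i)-\eps^2 .
\end{equation}

\emph{Counting.} The vector $v=(v_1,\dots,v_n)$ is determined by which of
$M\le4n/\eps^2$ inequalities hold, each of the form $z_i'\beta\ge\text{mark}$ or
$z_i'\beta\le\text{mark}$ with $z_i\ne0$. Pick one $\beta$ for each value of
$v$, and relax all the inequalities by a small common amount. The chosen points
satisfy the same inequalities as before and now avoid the bounding hyperplanes,
so they lie in distinct open regions. With $\lambda=\eps^4/4$, the number of
values of $v$ is therefore at most
\begin{equation}\label{eq:count}
\sum_{j=0}^m\binom Mj\le\lambda^{-m}(1+\lambda)^M\le(4/\eps^4)^me^{n\eps^2}.
\end{equation}

\emph{H\"older's inequality.} Partition
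$\{\beta:d(f,f_0)^2>7\eps^2+\Gamma/n\}$ according to the value of $v$. Let $A$
be a nonempty piece, and put
\[
W=\int_AL\,d\pi,\qquad
S=\prod_{i=1}^n\sqrt{\frac{q_{v_i}(y_i)}{q_{t_i}(y_i)}},\qquad \rho=E_0S .
\]
By (\ref{eq:round}),
\[
\rho=\prod_i\int\sqrt{q_{t_i}q_{v_i}}
=\prod_i\Big(1-\frac{h(v_i,t_i)}2\Big)\le e^{-3n\eps^2-\Gamma/2}.
\]
By Fubini's theorem and Proposition \ref{prop:mlr},
\[
E_0\frac WS=\int_A\prod_i\Big(\int q_{z_i'\beta}\sqrt{q_{t_i}/q_{v_i}}\Big)
\,\pi(d\beta)\le\rho .
\]
Since $Z\ge\int_UL\,d\pi$ and
$E_0L(\beta)^{-1}=\exp\sum_i\chi(z_i'\beta,t_i)$, Jensen's inequality gives
\[
E_0\frac1Z\le\frac1{\pi(U)^2}\int_UE_0L(\beta)^{-1}\,\pi(d\beta)\le e^\Gamma .
\]
Now $\pi(A\given y)=W/Z$ lies in $[0,1]$, so it is at most its cube root.
H\"older's inequality yields
\[
E_0\,\pi(A\given y)\le E_0\Big[\Big(S\cdot\frac WS\cdot\frac1Z\Big)^{1/3}\Big]
\le(\rho\cdot\rho\cdot e^\Gamma)^{1/3}\le e^{-2n\eps^2}.
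\]
Summing over the pieces and using (\ref{eq:count}) proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The event is empty unless $\alpha_n<\infty$ and $\eps_n^2<1/4$, so consider only
such $n$. Then $m\le m\log(1/\eps_n^2)=o(n\eps_n^2)$. Choose a feasible
$\beta^*$ in (\ref{eq:alpha}) with value at most $n\alpha_n^2+1$. For $DE(1)$,
set $\Sigma=I$ and $\tilde B_n=1$. Define
\[
s=\frac{\eps_n}{\max(1,R_n)},\qquad
V=\Sigma^{1/2}[-s,s]^m,\qquad U=\beta^*+V .
\]
The $N(0,1)$ and $DE(1)$ densities exceed $1/6$ on $[-1,1]$, so
$\pi(V)\ge(s/3)^m$. Both choices of $J$ satisfy
$J(\beta^*+\gamma)+J(\beta^*-\gamma)\le2J(\beta^*)+2J(\gamma)$, and hence
\[
\tfrac12\big\{e^{-J(\beta^*+\gamma)}+e^{-J(\beta^*-\gamma)}\big\}
\ge e^{-J(\beta^*)}e^{-J(\gamma)} .
\]
Integrating over the symmetric set $V$ gives
$\pi(U)\ge e^{-J(\beta^*)}(s/3)^m$.

For $\gamma\in V$ and large $n$, the definition of $R_n$ gives
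$|z_i'\gamma|\le(mp\tilde B_n)^{1/2}s\le n^{-1/2}\le\kappa$. Thus
(\ref{eq:local}) applies throughout $U$, and
\[
\Gamma\le J(\beta^*)+m\log\frac3s+2C\sum_i(z_i'\beta^*-t_i)^2+2C
\le n\alpha_n^2+1+2C+m\log\frac3s .
\]
Next, $D(R)\ge c_0\max(1,R)$ with $c_0=\min\{1,\sup_{|u|\le1}|b'(u)|\}$. Here
$c_0>0$, because $b=-\Lambda\circ a$ and $\Lambda$ is strictly convex. By (i),
\[
m\log\frac3s\le m\log\frac{3D(R_n)}{c_0\eps_n}=o(n\eps_n^2),\qquad
m\log\frac4{\eps_n^4}=o(n\eps_n^2).
\]
For large $n$ we therefore have $\Gamma/n\le\alpha_n^2+\eps_n^2$ and
$(4/\eps_n^4)^m\le e^{n\eps_n^2/2}$. Apply Theorem \ref{thm:any}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:cases}]
As above, we may assume $\eps_n^2<1/4$, so that $m=o(n\eps_n^2)$. We have
$J(\beta)\le\ell_n\|\beta\|^2/2$ for the normal prior, by (ii), and
$J(\beta)\le\sqrt m\,\|\beta\|$ for $DE(1)$.

In case (a), $\beta=t_1z_1/\|z_1\|^2$ fits exactly, and
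$\|\beta\|^2\le n\eps_n^2/(8\ell_n)$ by (iii). In case (b), $\beta=\Phi\beta_0$
has residuals $r_i$ and norm at most $K$. In both cases $J(\beta)\le n\eps_n^2$
for large $n$, so $\alpha_n^2\le7\eps_n^2$ and Theorem \ref{thm:main} applies.

In case (c), take $U=\{d_1\le\eps_n^2/4\}$. Since $\chi\le e^\chi-1$, we get
$\Gamma\le n\eps_n^2/2$, and Theorem \ref{thm:any} gives (\ref{eq:claim}).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rate}]
The ratio $-b'/a'$ is the mean of $q_u$, which equals $u$ in the linear model
and lies in $[0,1]$ in the binary models. Also $a'=1$ for linear and logistic
regression, while $a'(u)=O(1+|u|)$ for probit by Mills' ratio. Thus
$D(R)=O(1+R^2)$ and $\log D(R_n)=O(n^\zeta)$. Since
$n\eps_n^2=n^\zeta(\log n)^{k+1}$, condition (i) holds.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:ridge}]
Let $F$ be the $n\times m$ matrix with rows $z_i'$, and put
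$Q=(F'F+\Sigma^{-1})^{-1}$ and $H=FQF'$. The posterior is $N(QF'y,Q)$, and
$\bar\beta=QF't$ with $t=(t_1,\dots,t_n)'$. Draw $y$ from $f_0$ and then $\beta$
from the posterior. Then $F(\beta-\bar\beta)\sim N(0,H^2+H)$. Since $H$ has rank
at most $m$ and eigenvalues in $[0,1]$, the variable $\|F(\beta-\bar\beta)\|^2$
is stochastically at most $2Y$, where $Y$ is chi-squared with $m$ degrees of
freedom. In this model
\begin{equation}\label{eq:normal}
h(u,t)=2\big(1-e^{-(u-t)^2/8}\big)\le(u-t)^2/4 .
\end{equation}
Hence $d(f,\bar f)>\eps_n$ has probability at most
\[
P(Y>2n\eps_n^2)\le e^{-2n\eps_n^2/3}Ee^{Y/3}=3^{m/2}e^{-2n\eps_n^2/3}.
\]
The triangle inequality for $d$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:false}]
Here $n\eps_n^2=\sqrt n$ and $\log D(R_n)=O(\log n)$, so (i) holds. Condition
(ii) holds with $B=B_2=1$ and $B_1=\log2$. Take $K=2$.

For any $\beta$, the residual $z_i'\beta-t_i$ takes one value for even $i$ and
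one for odd $i$. These two values differ by $(\Phi e_1)'\beta-\tau$. If the
difference is at least $\eta$ in absolute value, where $0<\eta\le1$, then at
least $n/3$ residuals are at least $\eta/2$ in absolute value. By
(\ref{eq:normal}),
\begin{equation}\label{eq:lower}
d(f,f_0)^2\ge\tfrac23\big(1-e^{-\eta^2/32}\big)\ge\eta^2/50 .
\end{equation}

(a) We have $\|z_i\|^2=m/4$, so (iii) holds for large $n$. Since $\Phi e_1=0$,
the bound (\ref{eq:lower}) applies to every $\beta$ with $\eta=\tau$. The same
residuals give $\alpha_n^2\ge\tau^2/6$, and taking $\beta=0$ in (\ref{eq:alpha})
gives $\alpha_n^2\le\tau^2/2$.

(b) Let $G_n$ be the set of possible $\Phi$ for which $\|\Phi e_1\|^2\le1/n$ and
$\min(\|z_1\|,\|z_2\|)\ge n^{-1/8}$. If Gram--Schmidt meets a dependent row, we
set that row to zero. The procedure commutes with permutations of the columns,
so the columns of $\Phi$ are exchangeable. Their squared norms sum to at most
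$m$. Hence $E\|\Phi e_1\|^2\le m/p$, and
$P(\|\Phi e_1\|^2>1/n)\le m/n\to0$.

Write the first row before normalization as $\psi^{-1/2}\xi'$, with
$\xi\in\{0,\pm1\}^p$. Then $\|z_i\|\ge|\xi'x_i|/\sqrt p$. The variable
$\xi'x_i/\sqrt p$ is a sum of independent terms bounded by $p^{-1/2}$, and its
variance is the positive constant $\operatorname{Var}(\xi_1)/4$. After centering
it converges in distribution to a nondegenerate normal law. The distribution
functions then converge uniformly, so the probability that it lies in an
interval of length $2n^{-1/8}$ tends to zero, wherever the interval is placed.
Thus $P(\Phi\in G_n)\to1$.

On $G_n$ we have $n^{-1/8}\le\|z_i\|\le n$, which gives (iii) for large $n$.
Comparing the ridge objective at $\bar\beta$ and at $0$ shows that
$\|\bar\beta\|^2\le\sum_it_i^2=n/4$. Hence $|(\Phi e_1)'\bar\beta|\le1/2$, and
(\ref{eq:lower}) with $\eta=1/2$ gives $\delta_n^2\ge1/200$. So
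$\delta_n>5\eps_n$ for large $n$. By Proposition \ref{prop:ridge}, the left side
of (\ref{eq:claim}) is then at least $1-3^{m/2}e^{-2\sqrt n/3}$, which tends to
$1$.
\end{proof}

\end{document}
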